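# Agreeable solutions and static classes of nonsmooth variational problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare agreeable, strongly agreeable and c-optimal solutions of autonomous infinite horizon variational problems in $\mathbb R^n$. The integrands belong to Zaslavski's space of continuous coercive functions which are convex in the velocity. Zaslavski proved that the three notions coincide for a class of smooth integrands with the asymptotic turnpike property. We replace this property by the weaker requirement that there is only one static class. Under this requirement alone, every agreeable solution is strongly agreeable, and agreeable solutions start at every point if and only if the normalized finite horizon value converges. If in addition the integrand is differentiable in the velocity at one point of the class, the three notions coincide; without such an assumption they may differ. For integrands which are everywhere differentiable in the velocity the requirement is also necessary: when it fails, no two of the notions coincide. This yields agreeable solutions which are not strongly agreeable and solves a problem posed by Zaslavski. We also show that the three notions coincide for a generic integrand of the space.

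**Mathematics Subject Classification (2020).** 49J99, 49L20, 37J51.

**Keywords.** Agreeable function, calibrated function, c-optimal function, infinite horizon problem, static class.

## 1. Introduction

The subject of this paper is optimality over an infinite horizon for the functional

$$I^f(T_1,T_2,v)=\int_{T_1}^{T_2}f\big(v(t),v'(t)\big)\,dt,$$

where $v$ is a locally absolutely continuous (a.c.) function with values in $\mathbb R^n$. Since the integral over $[0,\infty)$ usually diverges, several substitutes for minimality are in use. Agreeability comes from growth theory [11], and c-optimality from models of crystals and other materials [1], [17]. Zaslavski [24] introduced a version of agreeability which is stable under perturbations of $f$, and proved that the three notions are equivalent under a smoothness hypothesis and a turnpike hypothesis. We examine how far each hypothesis can be removed.

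Write $B_R$ for the closed Euclidean ball of radius $R$ about the origin, and $d(x,K)$ for the distance from $x$ to $K$. Fix $a>0$ and an increasing function $\psi:[0,\infty)\to[0,\infty)$ tending to infinity. As in [24], $\mathscr A$ consists of the continuous functions $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ such that:

A(i) $f(x,\cdot)$ is convex for every $x$;

A(ii) $f(x,y)\ge\max\{\psi(|x|),\psi(|y|)|y|\}-a$ for all $x,y$;

A(iii) given $M,\varepsilon>0$, there are $\Lambda,\delta>0$ such that
$$|f(x_1,y_1)-f(x_2,y_2)|\le\varepsilon\max\{f(x_1,y_1),f(x_2,y_2)\}$$
whenever $|x_i|\le M$, $|y_i|\ge\Lambda$ for $i=1,2$, and $|x_1-x_2|,|y_1-y_2|\le\delta$.

We give $\mathscr A$ the completely metrizable topology of [21], [24]. In it, $g_k\to f$ means that $g_k\to f$ uniformly on compact sets and $(|g_k|+1)/(|f|+1)\to1$ uniformly on each set $B_R\times\mathbb R^n$.

For $T>0$ let $U^f_T(x,y)$ be the infimum of $I^f(0,T,v)$ over the a.c. functions with $v(0)=x$, $v(T)=y$. Put
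$$\sigma^f_T(x)=\inf_yU^f_T(x,y),\qquad \mu(f)=\inf_v\liminf_{T\to\infty}T^{-1}I^f(0,T,v).$$
When $f$ is fixed we write $\mu=\mu(f)$ and use the normalized quantities
$$J(T_1,T_2,v)=I^f(T_1,T_2,v)-(T_2-T_1)\mu,\qquad h_T=U_T^f-T\mu,\qquad V_T=\sigma^f_T-T\mu,$$
$$\pi(x)=\inf\Big\{\liminf_{T\to\infty}J(0,T,v)\ \Big|\ v(0)=x\Big\}.$$

An a.c. function $v:[0,\infty)\to\mathbb R^n$ *starts at* $v(0)$. In the terminology of [24], it is

- *good* if $T\mapsto J(0,T,v)$ is bounded;
- *c-optimal* if $v$ is bounded and $J(0,T,v)=h_T(v(0),v(T))$ for all $T>0$;
- *perfect* if $J(0,T,v)=\pi(v(0))-\pi(v(T))$ for all $T>0$;
- *agreeable* if, given $T_0,\varepsilon>0$, for all sufficiently large $T$ the restriction $v|_{[0,T_0]}$ has an a.c. extension $w$ to $[0,T]$ with $I^f(0,T,w)\le\sigma^f_T(v(0))+\varepsilon$;
- *strongly agreeable* if, given $T_0,\varepsilon>0$, there are $T_\varepsilon>T_0$ and a neighborhood $\mathscr U$ of $f$ such that for all $g\in\mathscr U$ and $T>T_\varepsilon$ the restriction $v|_{[0,T_0]}$ has an a.c. extension $w$ to $[0,T]$ with $I^g(0,T,w)\le\sigma^g_T(v(0))+\varepsilon$.

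Good functions are bounded. Let $\Omega(v)$ be the set of limit points of $v(t)$ as $t\to\infty$. The *asymptotic turnpike property* (ATP) means that all good functions have the same limit set.

For every $f\in\mathscr A$ one has [24]
$$\text{strongly agreeable}\ \Longrightarrow\ \text{agreeable}\ \Longrightarrow\ \text{c-optimal}.\tag{1.1}$$
Theorem 1.4 of [24] reverses both implications when $f$ has ATP and belongs to a subclass $\mathscr M\subset\mathscr A$. The members of $\mathscr M$ are $C^1$, have a $C^1$ derivative $\partial f/\partial y$ and a positive definite Hessian in $y$, and satisfy growth conditions on their first derivatives. We know of no stronger result on the equivalence in (1.1). The same paper asks for an agreeable function which is not strongly agreeable.

Let $H(f)$ be the union of the limit sets of all good functions. For $b,c\in H(f)$ write $b\sim c$ if
$$\liminf_{T\to\infty}h_T(b,c)+\liminf_{T\to\infty}h_T(c,b)=0.\tag{1.2}$$
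This is the equivalence relation of Mather and Mañé [16], [18], restricted to $H(f)$. We call its classes the *static classes* of $f$. The limit set of a good function lies in a single class (Lemma 3.8), so ATP implies that there is only one class. The converse is false even in $\mathscr M$ (Example 7.2).

We call $b\in H(f)$ a *regular point* if either $f(b,0)=\mu$, or $\lambda\mapsto f(b,\lambda y)$ is differentiable at $\lambda=1$ for every $y$. The integrand is *regular* if each static class contains a regular point. In particular, $f$ is regular if $f(x,\cdot)$ is differentiable for every $x$.

Our first theorem needs no smoothness in assertions 1 and 2, and needs it at one point at most in assertion 3.

**Theorem 1.1.** *Let $f\in\mathscr A$ have only one static class.*

1. *Every agreeable function is strongly agreeable.*
2. *The following conditions are equivalent:*

   (a) *an agreeable function starts at every point of $\mathbb R^n$;*

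   (b) *$V_T$ converges locally uniformly as $T\to\infty$;*

   (c) *the agreeable functions are exactly the perfect functions.*
3. *If the static class contains a regular point, then the strongly agreeable, agreeable, c-optimal and perfect functions are the same.*

Assertion 3 contains Theorems 1.4 and 2.1 of [24]. Its extra hypothesis cannot be omitted: Example 7.3 is an integrand with ATP, strictly convex in $y$, for which no agreeable function starts at some point. The next result shows that, for two large classes of integrands, the hypothesis of one static class is necessary.

**Theorem 1.2.** *Let $f\in\mathscr A$ have more than one static class. Assume either that $f(x,\cdot)$ is differentiable for every $x$, or that there are at most countably many static classes. Then there is a nonempty open set $G\subset\mathbb R^n$ in which no strongly agreeable function starts.*

*If $f$ is also regular, $G$ can be chosen so that at each of its points there start an agreeable function which is not strongly agreeable and a c-optimal function which is not agreeable.*

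This answers the question from [24]; an explicit instance is given in Example 7.1. Example 7.4 shows that the two alternative assumptions cannot both be dropped. Since a c-optimal function starts at every point, the two theorems give the following exact criteria.

**Corollary 1.3.** *Let $f\in\mathscr A$.*

1. *Suppose that $f(x,\cdot)$ is differentiable for every $x$. If $f$ has one static class, the three notions in (1.1) coincide. Otherwise no two of them coincide.*
2. *Suppose that $f$ has at most countably many static classes. Then the three notions coincide if and only if there is one static class, $V_T$ converges locally uniformly, and every c-optimal function is perfect.*

The last theorem compares the scope of Theorem 1.1 with that of [24].

**Theorem 1.4.** *The three notions in (1.1) coincide for all $f$ in a countable intersection of open dense subsets of $\mathscr A$. The set $\mathscr M$ is of the first category in $\mathscr A$.*

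The proofs use the language of weak KAM theory [8]. Section 2 introduces calibrated functions and states Theorem 2.1, which describes all three notions for regular integrands with any number of static classes. It also indicates which tools are borrowed. Auxiliary results are collected in Section 3. Theorem 2.1 is proved in Section 4, Theorem 1.1 in Section 5, and Theorems 1.2 and 1.4 in Section 6. Section 7 contains the examples.

## 2. Calibrated functions

Fix $f\in\mathscr A$. An *entire solution* is a continuous function $u:\mathbb R\times\mathbb R^n\to\mathbb R$ which is bounded below, is bounded on each set $\mathbb R\times B_R$, and satisfies
$$u(t,x)=\inf_{y\in\mathbb R^n}\{h_s(x,y)+u(t+s,y)\},\qquad t\in\mathbb R,\ s>0,\ x\in\mathbb R^n.\tag{2.1}$$
A *stationary solution* is an entire solution which does not depend on $t$. A family of entire solutions is *bounded* if the lower bound and the bounds on $\mathbb R\times B_R$ are common to its members.

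By (2.1), for every a.c. function $v$,
$$T\mapsto J(0,T,v)+u(T,v(T))\quad\text{is nondecreasing}.\tag{2.2}$$
We say that $u$ *calibrates* $v:[0,\infty)\to\mathbb R^n$ if this function is constant on $[0,\infty)$. By Proposition 3.1 below, $\pi$ is a stationary solution. The functions which it calibrates are the perfect functions.

**Theorem 2.1.** *Let $f\in\mathscr A$ and let $v:[0,\infty)\to\mathbb R^n$ be a.c.*

1. *$v$ is c-optimal if and only if some entire solution calibrates it.*
2. *If $v$ is strongly agreeable, then every stationary solution calibrates it.*
3. *Let $f$ be regular. Then every entire solution is stationary, and $V_T$ converges locally uniformly to a stationary solution $V_\infty$. The function $v$ is agreeable if and only if $V_\infty$ calibrates it. It is strongly agreeable if and only if every stationary solution calibrates it.*

Several ingredients have precedents. Assertion 1 is the classical construction of Busemann functions. Khlopin [14, Section 5] describes agreeable controls through limits of finite horizon values; Lemma 3.7(i) and the description of agreeability in assertion 3 are of this kind. The convergence of $V_T$ is only a tool here. For integrands differentiable in $y$ it is essentially known from [7], [9], [12], [13], and the change of time in Lemma 3.11 adapts an idea of those papers. That convergence can fail without such an assumption was shown in [2].

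Stability of stationary solutions for smooth integrands is treated in [3], and selecting a minimizing set by adding a potential is a device of Mañé [15]. Lemma 3.9 rests on the recurrence of nonexpansive semigroups [6]; see [4] for Lax–Oleinik operators. The winding argument in Section 5 is modelled on those for asymptotic cycles [20] and phaseless sets [10]. Our contribution lies in the results on strong agreeability, the existence criterion in Theorem 1.1, and the resulting conditions for equivalence in (1.1).

## 3. Auxiliary results

Throughout this section $f\in\mathscr A$. Put
$$\theta_T(x,y)=h_T(x,y)-\pi(x)+\pi(y),\qquad \Gamma(t_1,t_2,w)=J(t_1,t_2,w)-\pi(w(t_1))+\pi(w(t_2)).$$
The first two propositions are results of Zaslavski [21]–[23], which we cite in the form collected in [24].

**Proposition 3.1** ([24], Section 2 and Propositions 1.3, 3.3, 3.9). *The function $\pi$ is continuous and tends to infinity as $|x|\to\infty$. The function $(T,x,y)\mapsto\theta_T(x,y)$ is continuous and nonnegative. Good functions are bounded, and a good perfect function starts at every point.*

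In particular $\Gamma\ge0$, and $h$ is continuous on $(0,\infty)\times\mathbb R^{2n}$.

**Proposition 3.2** ([24], Propositions 3.1, 3.4, 3.5, 3.7, 3.8).

(i) *The values $U^f_T(x,y)$ and $\sigma^f_T(x)$ are attained by a.c. functions.*

(ii) *For each $R>0$ there are $S(R)\ge R$ and a neighborhood $\mathscr U$ of $f$ such that, for $g\in\mathscr U$, $T\ge1$ and $x\in B_R$, every minimizer for $\sigma^g_T(x)$ stays in $B_{S(R)}$.*

(iii) *If $g_k\to f$, then $U^{g_k}_T(x,y)\to U^f_T(x,y)$ uniformly on compact subsets of $(0,\infty)\times\mathbb R^{2n}$. Also $I^{g_k}(0,T,v)\to I^f(0,T,v)$ whenever the latter is finite.*

**Lemma 3.3.** (i) *There is $R_0$ such that $f(x,y)-\mu\ge1+|y|$ whenever $|x|\ge R_0$.*

(ii) *The function $h$ is bounded below. For each $R$ there is $C_R$ such that, for $x\in B_R$,*
$$h_s(x,y)\ge|y|-C_R\quad(s>0,\ y\in\mathbb R^n),\qquad h_s(x,y)\le C_R\quad(s\ge1,\ y\in B_R).$$
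*In particular $|V_s|\le C_R$ on $B_R$ for $s\ge1$.*

(iii) *Let $L_R=\max\{|f(x,y)-\mu|\mid x\in B_R,\ y\in B_1\}$. Then $h_{|x-y|}(x,y)\le L_R|x-y|$ for distinct $x,y\in B_R$. Hence every stationary solution is $L_R$-Lipschitz on $B_R$.*

*Proof.* Assertion (i) follows from $f\ge\frac12\psi(|x|)+\frac12\psi(|y|)|y|-a$. For (iii), traverse the segment from $x$ to $y$ at unit speed.

In (ii) we may assume $R\ge R_0$. Let $w:[0,s]\to\mathbb R^n$ join $x\in B_R$ to $y$, and let $\tau$ be the last time at which $w$ is in $B_R$. Then $J(0,\tau,w)\ge\pi(x)-\pi(w(\tau))$, and $J(\tau,s,w)\ge|y|-R$ by (i). This gives the lower estimate. An arbitrary curve has nonnegative cost $J$ until it first meets $B_{R_0}$, so $h$ is bounded below.

For the upper estimate, fix a good function $w$. For $s\ge3$,
$$h_s(x,y)\le h_1(x,w(0))+J(0,s-2,w)+h_1(w(s-2),y),$$
which is bounded for $x,y\in B_R$. For $1\le s\le3$ use continuity. ∎

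**Lemma 3.4.** *Let $\mathscr S$ be a bounded family of entire solutions and let $R>0$.*

(i) *There is $R'$ such that for $u\in\mathscr S$, $x\in B_R$ and all $t,s$, the infimum in (2.1) is attained, and only at points of $B_{R'}$. Consequently*
$$|u(t,x)-u(t',x)|\le\max_{y\in B_{R'}}|u(t+s,y)-u(t'+s,y)|,\qquad t,t'\in\mathbb R,\ s>0.\tag{3.1}$$

(ii) *The family $\mathscr S$ is uniformly equicontinuous on $\mathbb R\times B_R$. The restrictions $u(t,\cdot)|_{B_R}$, with $u\in\mathscr S$ and $t\in\mathbb R$, form a totally bounded subset of $C(B_R)$. For each $u\in\mathscr S$ the function $\underline u(x)=\inf_tu(t,x)$ is a stationary solution.*

(iii) *If $T_k\to\infty$ and $(z_k)$ is bounded, then a subsequence of the functions $(t,x)\mapsto h_{T_k-t}(x,z_k)$ converges locally uniformly to an entire solution.*

*Proof.* The expression minimized in (2.1) is continuous in $y$ and is at least $|y|-C_R+\inf u$. This proves (i).

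For $x,x'\in B_R$ and $0\le r\le1$ we obtain
$$|u(t-r,x)-u(t,x')|\le\max_{y\in B_{R'}}|h_{1+r}(x,y)-h_1(x',y)|.$$
This gives equicontinuity, and hence total boundedness and the continuity of $\underline u$. Interchanging two infima shows that $\underline u$ satisfies (2.1).

On $t\le T_k-1$ the functions in (iii) have common bounds by Lemma 3.3(ii), and they satisfy (2.1) when $t+s\le T_k-1$. The preceding estimates therefore apply to them. The Arzelà–Ascoli theorem gives a convergent subsequence. Equation (2.1) passes to the limit because the minima are attained in a fixed ball. ∎

**Lemma 3.5.** *Let $u$ be an entire solution. A function calibrated by $u$ starts at every point, and every such function is c-optimal and good.*

*Proof.* Given $x_0$, choose $x_1,x_2,\dots$ with
$$u(m,x_m)=h_1(x_m,x_{m+1})+u(m+1,x_{m+1}),$$
and join consecutive points by minimizers. The function in (2.2) takes the same value at all nonnegative integers, so it is constant.

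If $u$ calibrates $v$, then
$$J(0,T,v)=u(0,v(0))-u(T,v(T))\le h_T(v(0),v(T)).$$
Thus equality holds, and $v(T)$ attains the infimum in (2.1) for $t=0$, $s=T$, $x=v(0)$. By Lemma 3.4(i), $v$ is bounded. Hence so is $J(0,T,v)$. ∎

**Lemma 3.6.** *Let $g_k\to f$ and $T_k\to\infty$. A subsequence of*
$$u_k(t,x)=\sigma^{g_k}_{T_k-t}(x)-\sigma^{g_k}_{T_k}(0)+t\mu$$
*converges locally uniformly to an entire solution. The set $\mathscr L^*$ of all limits obtained in this way, from all such sequences, is a bounded family.*

*Proof.* Write $\sigma^k,U^k$ for $\sigma^{g_k},U^{g_k}$. Fix $R$ and let $k$ be large. By Proposition 3.2, for $x\in B_R$, $T\ge1$ and $0<s<T$,
$$\sigma^k_T(x)=\min_y\{U^k_s(x,y)+\sigma^k_{T-s}(y)\},\quad\text{with the minimum attained in }B_{S(R)}.\tag{3.2}$$
For $s\ge1$ we also have $\sigma^k_s(x)=\min_{y\in B_{S(R)}}U^k_s(x,y)$. Therefore
$$\sigma^k_s\to\sigma^f_s\quad\text{locally uniformly, for each }s\ge1.\tag{3.3}$$
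For $x,x'\in B_R$, $T>1$ and $0\le r\le1$, formula (3.2) and Proposition 3.2(iii) give
$$|\sigma^k_{T+r}(x)-\sigma^k_T(x')|\le\max_{y\in B_{S(R)}}|U^f_{1+r}(x,y)-U^f_1(x',y)|+\varepsilon_k,\tag{3.4}$$
where $\varepsilon_k\to0$ does not depend on $x,x',T,r$.

In particular, for large $k$ and all $T>1$, the oscillation of $\sigma^k_T$ on $B_{S(1)}$ is at most a constant $C$ depending only on $f$. Applying (3.2) at $x=0$, we get
$$|\sigma^k_{T+s}(0)-\sigma^k_T(0)-\sigma^k_s(0)|\le C,\qquad T>1,\ s\ge1.$$
With (3.3) and Lemma 3.3(ii), this yields $\limsup_k|u_k(t,0)|\le C+C_1$ for $|t|\ge1$. By (3.4), $\limsup_k|u_k(t,x)|$ is then bounded on $\mathbb R\times B_R$ by a constant depending only on $f$ and $R$.

Choose a subsequence which converges on a countable dense set. By (3.4) it converges locally uniformly to a continuous function $u$. By (3.2), $u$ satisfies (2.1), and for $x\in B_R$ the infimum is attained in $B_{S(R)}$.

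It remains to bound $u$ from below. Fix $t$ and $x\in B_R$. For $s>0$ take $y\in B_{S(R)}$ attaining the infimum in (2.1), and a minimizer $w$ for $h_s(x,y)$. The cost $J(0,s,w)=u(t,x)-u(t+s,y)$ is bounded independently of $s$. By Lemma 3.3(i), if $s$ is large then $w$ meets $B_{R_0}$. At the first such time $\tau$,
$$u(t,x)\ge J(0,\tau,w)+u(t+\tau,w(\tau))\ge\inf_{\mathbb R\times B_{R_0}}u.\qquad∎$$

Let $\mathscr L$ be the set of locally uniform limits of functions $(t,x)\mapsto V_{T_k-t}(x)$ with $T_k\to\infty$. For $g_k=f$ we have $V_{T_k-t}(x)=u_k(t,x)+V_{T_k}(0)$. So every such sequence has a convergent subsequence, and $\mathscr L$ is a nonempty bounded family of entire solutions. It is invariant under translations in $t$.

**Lemma 3.7.** (i) *A function is agreeable if and only if every $u\in\mathscr L$ calibrates it.*

(ii) *A function calibrated by every $u\in\mathscr L^*$ is strongly agreeable.*

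(iii) *If $\mathscr L$ contains a stationary solution $V_\infty$, then $V_T\to V_\infty$ locally uniformly.*

*Proof.* The least value of $I^g(0,T,w)-\sigma^g_T(v(0))$ over the extensions $w$ of $v|_{[0,T_0]}$ is
$$D^g(T_0,T)=I^g(0,T_0,v)+\sigma^g_{T-T_0}(v(T_0))-\sigma^g_T(v(0))\ge0.\tag{3.5}$$
Thus $v$ is agreeable exactly when $D^f(T_0,T_k)\to0$ for all $T_0$ and all $T_k\to\infty$. It is strongly agreeable exactly when $D^{g_k}(T_0,T_k)\to0$ for all $T_0$, all $T_k\to\infty$ and all $g_k\to f$.

For agreeable or calibrated $v$ the integral $I^f(0,T_0,v)$ is finite. Along any subsequence for which $u_k\to u$ in Lemma 3.6, we then have
$$D^{g_k}(T_0,T_k)\to J(0,T_0,v)+u(T_0,v(T_0))-u(0,v(0)).$$
This proves (i) and (ii).

For (iii), let $V_{T_k}\to V_\infty$, $x\in B_R$ and $T>T_k\ge1$. Then $V_T(x)$ and $V_\infty(x)$ are the minima of $h_{T-T_k}(x,\cdot)+V_{T_k}$ and $h_{T-T_k}(x,\cdot)+V_\infty$, respectively. Both are attained in a ball $B$ independent of $x,T,k$. Hence $|V_T(x)-V_\infty(x)|\le\max_B|V_{T_k}-V_\infty|$. ∎

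**Lemma 3.8.** *The relation $\sim$ is an equivalence relation on $H(f)$, and the limit set of a good function lies in one class. The difference of two stationary solutions is constant on each class.*

*Proof.* Since $\theta\ge0$, (1.2) means that $\liminf_T\theta_T(b,c)=\liminf_T\theta_T(c,b)=0$. Transitivity follows from $\theta_{s+t}(x,z)\le\theta_s(x,y)+\theta_t(y,z)$. This inequality and Lemma 3.3(iii) also give, for $b,c,x,y\in B_R$,
$$\theta_{T+\rho}(b,c)\le\theta_T(x,y)+2L_R\rho,\qquad\rho=|x-b|+|y-c|.\tag{3.6}$$

If $w$ is good, then $\Gamma(0,T,w)$ is bounded and nondecreasing. Therefore
$$\theta_{t_2-t_1}(w(t_1),w(t_2))\le\Gamma(t_1,t_2,w)\to0\quad\text{as }t_1\to\infty,$$
uniformly in $t_2>t_1$. Given $b,c\in\Omega(w)$, let $t_1\to\infty$ and $t_2-t_1\to\infty$ so that $w(t_1)\to b$ and $w(t_2)\to c$. By (3.6), $\liminf_T\theta_T(b,c)=0$. By symmetry $b\sim c$, which includes reflexivity.

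Finally, a stationary solution satisfies $u(b)-u(c)\le\liminf_Th_T(b,c)$, and the same inequality with $b,c$ exchanged. If $b\sim c$, both are equalities, so $u(b)-u(c)$ does not depend on $u$. ∎

A loop at $b$ of duration $\tau$ and small cost gives an upper bound for $u(t,b)-u(t+\tau,b)$ directly from (2.1). The next lemma supplies the lower bound.

**Lemma 3.9.** *Let $\mathscr S$ be a bounded family of entire solutions, $b\in\mathbb R^n$ and $\varepsilon>0$. There is $\delta>0$ such that $h_\tau(b,b)\le\delta$ implies*
$$|u(t+\tau,b)-u(t,b)|\le\varepsilon\qquad\text{for all }u\in\mathscr S,\ t\in\mathbb R.$$

*Proof.* Take $R>|b|$ and $R'$ as in Lemma 3.4(i). Cover the restrictions $u(t,\cdot)|_{B_{R'}}$ by $N$ sets of diameter at most $\varepsilon/2$, and put $\delta=\varepsilon/(2N)$. If $h_\tau(b,b)\le\delta$, then
$$u(t,b)\le u(t+\tau,b)+\delta\qquad\text{for all }t.\tag{3.7}$$
Fix $u$ and $t$. There are $1\le i<j\le N+1$ such that $u(t+i\tau,\cdot)$ and $u(t+j\tau,\cdot)$ differ by at most $\varepsilon/2$ on $B_{R'}$. Put $m=j-i$. By (3.1) with $s=i\tau$, we have $u(t+m\tau,b)\le u(t,b)+\varepsilon/2$. Applying (3.7) $m-1$ times, we obtain
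$$u(t+\tau,b)\le u(t+m\tau,b)+(m-1)\delta\le u(t,b)+\varepsilon.\qquad∎$$

**Lemma 3.10.** *Let $\mathscr S$ be a bounded family of entire solutions, let $w$ be good, and let $b$ belong to the static class containing $\Omega(w)$. Given $T_0,\varepsilon>0$, there are $r>T_0$ and an a.c. extension $\tilde w$ of $w|_{[0,T_0]}$ to $[0,r]$ such that $\tilde w(r)=b$ and*
$$J(0,r,\tilde w)+u(r,b)\le u(0,w(0))+\varepsilon$$
*for every $u\in\mathscr S$ which calibrates $w$.*

*Proof.* Put $\eta=\varepsilon/4$ and fix $c\in\Omega(w)$. Let $\delta\le\eta$ be given by Lemma 3.9 for $c$ and $\eta$. As $b\sim c$, there are $s_1,s_2>0$ with $h_{s_1}(c,b)+h_{s_2}(b,c)\le\delta$. Then $h_{s_1+s_2}(c,c)\le\delta$. For all $u\in\mathscr S$ and all $T$,
$$h_{s_1}(c,b)+u(T+s_1,b)\le\delta+u(T+s_1+s_2,c)\le u(T,c)+2\eta.$$
By the continuity of $h_{s_1}$ and Lemma 3.4(ii), we can choose $T>T_0$ with $w(T)$ so close to $c$ that
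$$h_{s_1}(w(T),b)+u(T+s_1,b)\le u(T,w(T))+4\eta\qquad\text{for all }u\in\mathscr S.$$
Put $r=T+s_1$. Let $\tilde w$ follow $w$ up to time $T$ and then a minimizer for $h_{s_1}(w(T),b)$. Adding $J(0,T,w)$ to the last inequality completes the proof. ∎

**Lemma 3.11.** *If $b$ is a regular point and $u$ is an entire solution, then $u(\cdot,b)$ is constant.*

*Proof.* Fix $s>0$. It is enough to find, for each $\delta>0$, a number $\tau>0$ with
$$h_\tau(b,b)\le4\delta,\qquad h_{\tau+s}(b,b)\le4\delta.\tag{3.8}$$
Indeed, by Lemma 3.9 both $u(t,b)$ and $u(t+s,b)$ are then arbitrarily close to $u(t+s+\tau,b)$ when $\delta$ is small. If $f(b,0)=\mu$, the constant function gives (3.8). So assume that the differentiability condition holds at $b$.

Let $w$ be good, with values in $B_R$ and with $b\in\Omega(w)$. The function
$$\ell=f(w,w')-\mu+(\pi\circ w)'$$
has integral $\Gamma(t_1,t_2,w)$ over $[t_1,t_2]$. It is therefore nonnegative a.e. and integrable on $[0,\infty)$. Since $\ell\ge f(w,w')-\mu-L_R|w'|$, A(ii) gives $M\ge1$ such that $\ell\ge|w'|$ a.e. on $\{|w'|>M\}$. Hence this set has finite measure, and $w$ is uniformly continuous. It follows that, for every neighborhood $W$ of $b$, the set
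$$E_W=\{t\mid w(t)\in W,\ |w'(t)|\le M\}$$
has infinite measure.

The function $F(x,y,\lambda)=\lambda f(x,y/\lambda)$ is convex in $\lambda>0$. Thus
$$\Delta_\eta(x,y)=\eta^{-1}\big[F(x,y,1+\eta)+F(x,y,1-\eta)-2F(x,y,1)\big]$$
is nondecreasing in $\eta\in(0,1)$. By assumption $\Delta_\eta(b,y)\to0$ as $\eta\downarrow0$. Dini's theorem and continuity give $\eta_0\in(0,1)$ and an open neighborhood $W$ of $b$ such that $\Delta_\eta\le\delta/s$ on $W\times B_M$ for all $\eta\le\eta_0$.

Choose $t_1<t_2$ such that

- $\Gamma(t_1,t_2,w)\le\delta$;
- $\rho=|w(t_1)-b|+|w(t_2)-b|$ satisfies $2L_R\rho\le\delta$;
- $E=E_W\cap[t_1,t_2]$ has measure $|E|\ge s/\eta_0$.

Put $T=t_2-t_1$, $\eta=s/|E|$ and $\phi_\pm(t)=\int_{t_1}^t(1\pm\eta\mathbf 1_E)$. The maps $\phi_\pm$ are bi-Lipschitz, and the a.c. functions $w_\pm=w\circ\phi_\pm^{-1}$ join $w(t_1)$ to $w(t_2)$ in time $T\pm s$. A change of variables gives
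$$\Gamma(0,T+s,w_+)+\Gamma(0,T-s,w_-)-2\Gamma(t_1,t_2,w)=\eta\int_E\Delta_\eta(w,w')\,dt\le\delta.$$
Since $\Gamma\ge0$, we get $\Gamma(0,T+s,w_+)\le3\delta$. Now (3.6) yields (3.8) with $\tau=T+\rho$. ∎

## 4. Proof of Theorem 2.1

*Assertion 1.* Calibrated functions are c-optimal by Lemma 3.5. Conversely, let $v$ be c-optimal and put $u_k(t,x)=h_{k-t}(x,v(k))$. For $0\le t<k$ we have $u_k(t,v(t))=J(t,k,v)$, so
$$u_k(0,v(0))=J(0,t,v)+u_k(t,v(t)).$$
Any limit given by Lemma 3.4(iii) therefore calibrates $v$.

*Assertion 2.* We first note that
$$f+\delta\chi(x)\in\mathscr A\quad(0<\delta\le1),\qquad f+\delta\chi(x)\to f\quad(\delta\to0),\tag{4.1}$$
for every continuous $\chi:\mathbb R^n\to[0,1]$. Here A(iii) is preserved because $f(x,y)\to\infty$ as $|y|\to\infty$, uniformly in $x$.

Let $v$ be strongly agreeable, let $x=v(0)$ and $T_0>0$, and let $u$ be a stationary solution. Take a function $w$ which starts at $x$ and is calibrated by $u$, with values in $B_R$. Put
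$$K=\Omega(w),\qquad\chi=\min\{1,d(\cdot,K)\}.$$
Fix $\eta>0$. By compactness there is $T_1$ such that every point of $K$ is within $\eta$ of $w([0,T_1])$. By (4.1) we can choose $\delta\in(0,1]$ so that $\delta T_1\le\eta$ and so that, for $g=f+\delta\chi$, the quantity (3.5) satisfies $D^g(T_0,T)\le\eta$ for all large $T$. Since $g\ge f$, $w$ is good and $\chi(w(t))\to0$, we have $\mu(g)=\mu$.

Apply Section 3 to $g$, and let $u^g$ belong to the corresponding family $\mathscr L$. The bound on $D^g$ and the inequality $g\ge f$ give
$$J(0,T_0,v)+u^g(t+T_0,v(T_0))\le u^g(t,x)+\eta\qquad\text{for all }t.$$
Thus $p=\inf_tu^g(t,\cdot)$, which is a stationary solution for $g$, satisfies
$$J(0,T_0,v)+p(v(T_0))-p(x)\le\eta.\tag{4.2}$$
By Lemma 3.3(iii), $p$ is $(L_R+1)$-Lipschitz on $B_R$.

Let $v_1$ start at $v(T_0)$ and be calibrated by $p$ with respect to $g$. Then
$$p(v(T_0))-p(v_1(t))=J(0,t,v_1)+\delta\int_0^t\chi(v_1)\ge u(v(T_0))-u(v_1(t))+\delta\int_0^t\chi(v_1).$$
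As $v_1$ is bounded, $\int_0^\infty\chi(v_1)<\infty$. Hence $v_1(t_k)\to b$ for some $b\in K$ and some $t_k\to\infty$. Consequently
$$u(v(T_0))-u(b)\le p(v(T_0))-p(b).\tag{4.3}$$
Choose $s\le T_1$ with $|w(s)-b|\le\eta$. Using $w$ as a competitor for $g$, we find
$$p(x)-p(w(s))\le J(0,s,w)+\delta s\le u(x)-u(w(s))+\eta.\tag{4.4}$$
Adding (4.2)–(4.4) and using the Lipschitz bounds, we obtain
$$J(0,T_0,v)+u(v(T_0))-u(x)\le(2L_R+3)\eta.$$
Since $\eta$ and $T_0$ are arbitrary, (2.2) shows that $u$ calibrates $v$.

*Assertion 3.* Let $u$ be an entire solution, and fix $t,t',x$ and $\varepsilon>0$. Let $w$ start at $x$ and be calibrated by $u(t+\cdot,\cdot)$. Let $b$ be a regular point of the class containing $\Omega(w)$. By Lemmas 3.10 and 3.11, for some $r>0$,
$$u(t',x)\le h_r(x,b)+u(t'+r,b)=h_r(x,b)+u(t+r,b)\le u(t,x)+\varepsilon.$$
Thus $u$ is stationary. In particular, $\mathscr L$ and $\mathscr L^*$ consist of stationary solutions. The remaining statements follow from Lemma 3.7 and assertion 2. ∎

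## 5. Proof of Theorem 1.1

Fix $b\in H(f)$. Since there is one static class, Lemmas 3.5 and 3.10 show that every entire solution satisfies
$$u(t,x)=\inf_{r>0}\{h_r(x,b)+u(t+r,b)\}.\tag{5.1}$$
In particular, every stationary solution differs from $\pi$ by a constant.

*Assertion 1.* For $s\in\mathbb R$ put
$$\omega(s)=\sup_{u^0\in\mathscr L}\,[u^0(s,b)-u^0(0,b)].$$
This number is finite. By translation invariance,
$$\sup_{u^0\in\mathscr L}\,[u^0(t+s,b)-u^0(t,b)]=\omega(s)\qquad\text{for every }t.\tag{5.2}$$
We first show that perturbing $f$ cannot increase this oscillation in time:
$$u(t+s,b)-u(t,b)\le\omega(s)\qquad\text{for all }u\in\mathscr L^*,\ t,s\in\mathbb R.\tag{5.3}$$

Fix $s$, $\varepsilon>0$ and $R>|b|$. By (5.1) and (5.2), each $u^0\in\mathscr L$ satisfies $u^0(s,z)-u^0(0,z)\le\omega(s)$ for all $z$. By the definition of $\mathscr L$, there is therefore $\rho>|s|+1$ such that
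$$V_{\rho-s}(z)-V_\rho(z)\le\omega(s)+\varepsilon,\qquad z\in B_{S(R)}.\tag{5.4}$$
Let $u=\lim u_k$ as in Lemma 3.6. For large $k$, (3.2) gives $z_k\in B_{S(R)}$ with
$$\sigma^k_{T_k-t}(b)=U^k_{T_k-t-\rho}(b,z_k)+\sigma^k_\rho(z_k).$$
Keeping the first arc and changing the duration of the second, we get
$$\sigma^k_{T_k-t-s}(b)\le U^k_{T_k-t-\rho}(b,z_k)+\sigma^k_{\rho-s}(z_k).$$
Hence
$$u_k(t+s,b)-u_k(t,b)\le\sigma^k_{\rho-s}(z_k)-\sigma^k_\rho(z_k)+s\mu.$$
By (3.3) and (5.4), the upper limit of the right-hand side is at most $\omega(s)+\varepsilon$. This proves (5.3).

Now let $v$ be agreeable, $x=v(0)$, $u\in\mathscr L^*$ and $T_0,\varepsilon>0$. Every member of $\mathscr L$ calibrates $v$, so $v$ is good. Lemma 3.10 gives $r>T_0$ and an extension $\tilde v$ of $v|_{[0,T_0]}$ with $\tilde v(r)=b$ and
$$J(0,r,\tilde v)+u^0(r,b)\le u^0(0,x)+\varepsilon\qquad\text{for all }u^0\in\mathscr L.\tag{5.5}$$
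By (5.1) there is $q>0$ with
$$h_q(x,b)+u(q,b)\le u(0,x)+\varepsilon.\tag{5.6}$$
Insert $u^0(0,x)\le h_q(x,b)+u^0(q,b)$ into (5.5) and take the supremum over $u^0$. By (5.2),
$$J(0,r,\tilde v)+\omega(r-q)\le h_q(x,b)+\varepsilon.$$
Together with (2.2), (5.3) and (5.6), this gives
$$\begin{aligned}J(0,T_0,v)+u(T_0,v(T_0))&\le J(0,r,\tilde v)+u(r,b)\\&\le J(0,r,\tilde v)+\omega(r-q)+u(q,b)\le u(0,x)+2\varepsilon.\end{aligned}$$
Thus every $u\in\mathscr L^*$ calibrates $v$. By Lemma 3.7(ii), $v$ is strongly agreeable.

*Assertion 2.* If (b) holds, then $\mathscr L$ consists of one stationary solution, which differs from $\pi$ by a constant. So (c) follows from Lemma 3.7(i). Condition (c) implies (a) by Proposition 3.1.

Assume (a) and let $u\in\mathscr L$. By Lemma 3.7(iii), it suffices to show that $u$ is stationary.

We claim that $u(\cdot,x)$ is almost periodic for each $x$. Take $R>|x|$ and $R'$ as in Lemma 3.4(i). Given $\varepsilon>0$, cover the restrictions $u(t,\cdot)|_{B_{R'}}$ by $N$ sets of diameter at most $\varepsilon$. Let $s_0,\dots,s_N$ be arbitrary real numbers. There is a pair $i\ne j$ such that $u(m+s_i,\cdot)$ and $u(m+s_j,\cdot)$ lie in a common set for infinitely many positive integers $m$. By (3.1),
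$$|u(t+s_i,x)-u(t+s_j,x)|\le\varepsilon\qquad\text{for all }t\in\mathbb R.$$
The translates of $u(\cdot,x)$ are thus totally bounded in the uniform norm. This is Bochner's criterion for almost periodicity.

An almost periodic function has Fourier–Bohr coefficients, and it is constant if these vanish at all nonzero frequencies [5]. Fix a real $\lambda\ne0$ and put
$$\hat u(x)=\lim_{T\to\infty}\frac1T\int_0^Tu(t,x)e^{-i\lambda t}\,dt.$$
By Lemma 3.4(ii), $\hat u$ is continuous. Let $v$ be an agreeable function starting at $x$. All translates of $u$ calibrate $v$, so $u(t,x)=J(0,T,v)+u(t+T,v(T))$ for all $t$. Therefore
$$\hat u(v(T))=e^{-i\lambda T}\hat u(x),\qquad T\ge0.\tag{5.7}$$
Applying (2.2) and (5.5) to the translates of $u$, we also get
$$0\le J(0,r,\tilde v)+u(t+r,b)-u(t,x)\le\varepsilon\qquad\text{for all }t.$$
Hence $|e^{i\lambda r}\hat u(b)-\hat u(x)|\le\varepsilon$. Since $\varepsilon$ is arbitrary, $|\hat u(x)|=|\hat u(b)|$. By (a), this holds for every $x\in\mathbb R^n$.

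Suppose that $\hat u(b)\ne0$. As $\mathbb R^n$ is simply connected, $\hat u=|\hat u(b)|e^{i\alpha}$ with $\alpha:\mathbb R^n\to\mathbb R$ continuous. By (5.7) and continuity, $\alpha(v(T))=\alpha(x)-\lambda T$ for all $T\ge0$. This is impossible because $v$ is bounded. Thus $\hat u\equiv0$ for every $\lambda\ne0$, and $u$ is stationary.

*Assertion 3.* Here $f$ is regular. By Theorem 2.1 and (5.1), every entire solution equals $\pi$ up to a constant. The three characterizations in Theorem 2.1 then all say that $v$ is perfect. ∎

## 6. Proofs of Theorems 1.2 and 1.4

*Proof of Theorem 1.2.* Since there is more than one class, there are $b,c\in H(f)$ with
$$\kappa=\liminf_{T\to\infty}\theta_T(c,b)>0.$$
Choose $T_k\to\infty$ with $h_{T_k}(b,b)\to0$. By Lemma 3.4(iii), a subsequence of $h_{T_k-t}(x,b)$ converges to an entire solution $u$. The stationary solution $\underline u$ satisfies
$$\underline u(b)\le0,\qquad\underline u(c)\ge\pi(c)-\pi(b)+\kappa.$$
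So $\underline u-\pi$ is not constant. Put $u_1=V_\infty$ if $f$ is regular, and $u_1=\pi$ otherwise. Choose $u_2\in\{\pi,\underline u\}$ so that $u_1-u_2$ is not constant.

Let $Z$ be the set of starting points of functions calibrated by both $u_1$ and $u_2$. This set is closed. Indeed, let $w_k$ be such functions with $w_k(0)\to x_0$. They are uniformly bounded by Lemma 3.4(i), so along a subsequence $w_k(m)\to x_m$ for every integer $m\ge0$. Then
$$u_i(x_m)=h_1(x_m,x_{m+1})+u_i(x_{m+1}),\qquad i=1,2.$$
Joining consecutive points by minimizers shows that $x_0\in Z$.

We claim that $Z\ne\mathbb R^n$. Suppose the contrary.

Assume first that there are at most countably many classes. The function $u_1-u_2$ is constant along any $w$ calibrated by both solutions. Its value at $w(0)$ therefore equals its value on $\Omega(w)$. By Lemma 3.8, $u_1-u_2$ takes at most countably many values on $\mathbb R^n$. Being continuous, it is constant, a contradiction.

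Assume next that $f(x,\cdot)$ is differentiable for all $x$. Then $\nabla_yf$ is continuous, because pointwise convergence of differentiable convex functions to a differentiable limit implies locally uniform convergence of their gradients [19, Theorem 25.7]. Let $u_1$ and $u_2$ be differentiable at $x$. Let $w$ start at $x$, be calibrated by both, and have values in $B_R$. By A(ii), $f-\mu\ge(L_R+1)|y|-C$ for some $C$. Since
$$J(0,t,w)=u_1(x)-u_1(w(t))\le L_R\int_0^t|w'|,$$
we get $\int_0^t|w'|\le Ct$. Choose $t_k\downarrow0$ such that $(w(t_k)-x)/t_k$ has a limit $\xi$. Integrating the inequality
$$f(w,w')\ge f(w,\xi)+\langle\nabla_yf(w,\xi),w'-\xi\rangle$$
over $[0,t_k]$, we find that $\liminf_kt_k^{-1}J(0,t_k,w)\ge f(x,\xi)-\mu$. Hence
$$f(x,\xi)-\mu+\langle\nabla u_i(x),\xi\rangle\le0,\qquad i=1,2.$$
On the other hand, (2.2) applied to $t\mapsto x+ty$ gives $f(x,y)-\mu+\langle\nabla u_i(x),y\rangle\ge0$ for all $y$. So $\xi$ minimizes this expression, and
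$$\nabla u_1(x)=-\nabla_yf(x,\xi)=\nabla u_2(x).$$
By Rademacher's theorem this holds at almost every $x$. The locally Lipschitz function $u_1-u_2$ is therefore constant, again a contradiction.

Thus $G=\mathbb R^n\setminus Z$ is open and nonempty. By assertion 2 of Theorem 2.1, no strongly agreeable function starts in $G$. Now let $f$ be regular and $x\in G$. A function starting at $x$ and calibrated by $u_1=V_\infty$ is agreeable but not strongly agreeable. A function starting at $x$ and calibrated by $u_2$ is c-optimal. It is not calibrated by $V_\infty$, so it is not agreeable. ∎

*Proof of Theorem 1.4.* We first show that the integrands which are differentiable in $y$ are dense in $\mathscr A$. Let $\varphi$ be a smooth even probability density supported in $B_1$. For $0<\gamma\le1$ put
$$f_\gamma(x,y)=\int f(x,y-\gamma z)\varphi(z)\,dz.$$
This function is continuous, and it is smooth and convex in $y$. By Jensen's inequality $f_\gamma\ge f$, so A(ii) holds.

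Given $M>0$ and $\varepsilon\in(0,1)$, take $\Lambda,\delta$ from A(iii) for $f$, with $\Lambda$ so large that $f>0$ for $|y|\ge\Lambda$. Bounding the maximum in A(iii) by the sum and integrating, we obtain A(iii) for $f_\gamma$ with $2\varepsilon$ and $\Lambda+1$. Moreover,
$$f\le f_\gamma\le(1-\varepsilon)^{-1}f\qquad\text{for }|x|\le M,\ |y|\ge\Lambda+1,\ \gamma\le\delta.$$
Since also $f_\gamma\to f$ locally uniformly, $f_\gamma\to f$ in $\mathscr A$.

For a positive integer $N$, let $\mathscr O_N$ consist of those $f\in\mathscr A$ for which there is $\eta\in(0,1)$ with
$$f(x,(1+\eta)y)+f(x,(1-\eta)y)-2f(x,y)<\eta/N,\qquad x,y\in B_N.$$
This set is open. By Dini's theorem it contains all integrands differentiable in $y$, so it is dense. If $f\in\bigcap_N\mathscr O_N$, then the one-sided derivatives of the convex function $\lambda\mapsto f(x,\lambda y)$ at $1$ agree for all $x,y$. Hence $f$ is regular. By [21] (see [24, Section 1]), ATP holds on a countable intersection of open dense subsets of $\mathscr A$. The first statement now follows from Theorem 1.1.

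Finally, $\mathscr M$ is covered by the closed sets
$$\{f\in\mathscr A\mid |f(x,0)-f(0,0)|\le N|x|\text{ for all }x\in B_1\},\qquad N=1,2,\dots$$
They have empty interior, by (4.1) with $\chi(x)=\min\{1,|x|^{1/2}\}$. ∎

## 7. Examples

We take $\psi(t)=t/2$ and $a$ sufficiently large. Each integrand below then satisfies A(i) and A(ii). It also satisfies A(iii), since for bounded $x$ its local Lipschitz constant is $O(1+|y|)$, while it grows quadratically in $y$.

**Example 7.1** (an agreeable function which is not strongly agreeable). Let $n=1$ and
$$f(x,y)=y^2+(1-x^2)^2.$$
Then $f\in\mathscr M$, $\mu=0$ and $f(x,y)\ge2|1-x^2||y|$. The function $v(t)=\tanh t$ satisfies $J(0,T,v)\le4/3$. A minimizer for $\sigma^f_T(0)$ has cost at most $4/3$, so it comes within $o(1)$ of $\{-1,1\}$ as $T\to\infty$. Its cost is therefore at least
$$\int_0^12(1-s^2)\,ds-o(1)=4/3-o(1).$$
Thus $v$ is agreeable.

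The function $u(x)=\big|\int_{-1}^x2|1-s^2|\,ds\big|$ is a stationary solution. The infimum in (2.1) is attained along the solutions of $w'=-(w+1)|w-1|$. Since $u$ increases strictly along $v$ and $f\ge0$, it does not calibrate $v$. By Theorem 2.1, $v$ is not strongly agreeable.

**Example 7.2** (one static class without ATP). Let $n=1$, $e(x)=d(x,[-1,1])$ and
$$f(x,y)=y^2+e(x)^2.$$
Then $f\in\mathscr M$ and $\mu=0$. Every constant in $[-1,1]$ is a good function, so ATP fails. Every good function approaches $[-1,1]$, so $H(f)=[-1,1]$. On this interval $0\le h_T(b,c)\le|b-c|^2/T$. Hence there is one static class, and assertion 3 of Theorem 1.1 applies.

**Example 7.3** (ATP alone does not suffice). This example is modelled on the travelling waves of [2]. Identify $\mathbb R^2$ with $\mathbb C$ and let
$$f(x,y)=|y-ix|+|y-ix|^2+(|x|^2-1)^2+\operatorname{Re}y.$$
This integrand is strictly convex in $y$. For $w(t)=e^{it}z(t)$ we have
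$$\begin{aligned}I^f(0,T,w)&=\int_0^T\big[|z'|+|z'|^2+(|z|^2-1)^2\big]dt+\operatorname{Re}\big(e^{iT}z(T)-z(0)\big)\\&\ge\operatorname{Re}\big((e^{iT}-1)z(0)\big),\end{aligned}$$
with equality when $z$ is a constant of modulus one. Thus $\mu=0$ and $V_T(1)=\cos T-1$.

If $w$ is good, then $z$ is bounded and the integral stays bounded as $T\to\infty$. So $z(t)$ converges to a point of modulus one, and $\Omega(w)$ is the unit circle. Hence $f$ has ATP. Since $V_T$ does not converge, Theorem 1.1 shows that there is a point at which no agreeable function starts. The c-optimal functions starting there are not agreeable.

**Example 7.4** (equivalence with a continuum of classes). With $n=1$ and $e$ as in Example 7.2, let
$$f(x,y)=|y|+y^2+e(x)^2.$$
Again $\mu=0$ and $H(f)=[-1,1]$. All points of $H(f)$ are regular. Each is a static class by itself, because $h_T(b,c)\ge|b-c|$.

Let $v$ be c-optimal. By Theorem 2.1 it is calibrated by a stationary solution $u$. Traversing a segment at speed $e+\varepsilon$ and letting $\varepsilon\to0$, we get
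$$J(0,T,v)=u(v(0))-u(v(T))\le\Big|\int_{v(0)}^{v(T)}(1+2e(s))\,ds\Big|.$$
On the other hand,
$$J(0,T,v)=\int_0^T\big[(1+2e(v))|v'|+(|v'|-e(v))^2\big]dt.$$
It follows that $v$ is monotone and $|v'|=e(v)$ a.e. Since $e$ is Lipschitz and $v$ is bounded, $v$ is determined by $v(0)$.

Every stationary solution calibrates some c-optimal function starting at $v(0)$, and hence calibrates $v$. By Theorem 2.1, $v$ is strongly agreeable. So the three notions coincide although there is more than one static class.
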